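# The Coding Theorem for Embedded Universes Depends on the Reflective Oracle: from logarithmic to busy-beaver overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In the embedded universal predictive intelligence (MUPI) framework of Meulemans et al. (2025), the prior weight $w(\lambda)$ of a universe $\lambda$ is the total Solomonoff weight of the oracle machines that implement it. Reading functional similarity as joint compressibility requires a coding theorem: $-\log w(\lambda)$ should be close to the complexity $K(\lambda)$ of the simplest such machine. Whether this holds for probabilistic oracles was left open. We determine the best and the worst case for fully supported universes with binary actions and percepts.

No oracle gives agreement up to an additive constant. Every deterministic oracle, and some reflective oracle, satisfies $K(\lambda)\le k+K(k)+O(1)$ whenever $w(\lambda)\ge 2^{-k}$, and a logarithmic overhead is necessary. For another reflective oracle, which can be chosen limit computable, no computable function of $k$ bounds $K(\lambda)$. We also find the worst possible trade-off between weight and complexity, up to a constant factor in the weight, and attain it with a reflective oracle. Whether functional similarity tracks compressibility therefore depends on which reflective oracle the agents share. The two constructions use the Borsuk–Ulam theorem and a fixed point theorem for symmetric products.

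**Contents.** 1 Introduction · 2 Background · 3 A logarithmic overhead is unavoidable · 4 Reflective oracles at both extremes · 5 Functional similarity and joint compressibility · 6 Discussion · A Table of notation · B Topological preliminaries · C Proofs

## 1 Introduction

Occam's razor can be turned into a prior in two ways. One can weight a hypothesis by the length of its shortest program, or one can add up the weights of all its programs. For finite strings the choice is immaterial, because Levin's coding theorem says that the two weights agree up to a constant factor (Li and Vitányi, 2008, Theorem 4.3.3). A string with many long descriptions always has a short one.

Universal agents that model themselves and each other need richer hypotheses. In the MUPI framework (Meulemans et al., 2025), a hypothesis is a *universe*: a distribution over the agent's actions and percepts, generated by a machine with access to a probabilistic oracle. A central example is a reflective oracle, which answers questions about machines that use the same oracle (Fallenstein et al., 2015a,b; Leike et al., 2016; Wyeth et al., 2025). Both priors are in use in this setting. Meulemans et al. add up programs, whereas Kusum (2026) uses the shortest one.

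The relation between the two priors matters for one of the main ideas of MUPI. The *functional similarity* of a policy and an environment is their pointwise mutual information under the summed prior. It is interpreted as the number of bits saved by describing them together, which is a statement about shortest programs. Meulemans et al. (2025, Section 5.4) present this interpretation informally. In a footnote they take the required coding theorem to hold without oracles, leave it open for probabilistic oracles, and state that it holds if the base $2$ of the prior is replaced by a larger one.

We show how far this interpretation can be made precise. The coding theorem with constant overhead fails for every oracle, and also without an oracle. For deterministic oracles the failure is logarithmic. Reflective oracles behave differently: some lose only a logarithm, while others assign weight of order at least $2^{-K(n)}$ to universes with no program of complexity below $n$. Since $n$ can be enormous and still have a short description, the loss is then of busy-beaver size. Changing the base does not repair it.

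The reason is topological. To turn many long programs into one short program, one lists the heavy universes and names each by its position in the list. A machine with a probabilistic oracle sees only random answers, so the order of its list can change between runs. It then generates a mixture of heavy universes instead of one of them. The Borsuk–Ulam theorem lets us force this ambiguity on all short programs at once. On the other hand, an *unordered* list of heavy universes can be chosen continuously. This lets us build a reflective oracle that stores an ordering of its own list.

Failures of the coding theorem are known for other objects. Gács (1983) and Day (2011) separated monotone complexity from a priori complexity, where the gap is at most logarithmic. For enumerable sets, Solovay (1977) bounded the complexity by about three times the negative log probability, and Vereshchagin (2007) reduced the factor to two for finite sets. In these settings a linear bound survives. Our lower bound excludes every computable bound. The geometric construction behind it adapts the proofs of Kneser's conjecture by Lovász (1978), Bárány (1978) and Greene (2002). Related obstructions to making canonical choices from approximate data appear in replicable learning (Chase et al., 2023; Dixon et al., 2023) and in the continuous degrees (Miller, 2004). We know of no earlier work that compares the two priors for probabilistic oracles beyond the footnote above.

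> **Box 1: Summary of core contributions**
>
> All statements concern fully supported universes with binary actions and percepts.
>
> 1. **Every oracle.** If $g$ is computable and nondecreasing with $\sum_k2^{-g(k)}=\infty$, then no oracle obeys the coding theorem with overhead $g$ (Theorem 3.1).
> 2. **The best case.** Every deterministic oracle (Theorem 3.2) and some reflective oracle (Theorem 4.4) obey it with overhead $K(k)$. For these oracles the series test in item 1 is exact.
> 3. **The worst case.** For every oracle, a universe of complexity at least $n$ has weight $O\big(\sum_{m\ge n}2^{-K(m)}\big)$. One reflective oracle attains this bound for all $n$, and a limit computable one attains weight $\Omega(2^{-K(n)})$ (Theorem 4.2).
> 4. **Functional similarity.** It agrees with joint compressibility to logarithmic precision for the oracles in item 2. For the reflective oracles in item 3, a policy and an environment can share $n-O(1)$ bits of description while their functional similarity is at most $K(n)+O(1)$ (Theorem 5.1).

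## 2 Background

### 2.1 Mathematical preliminaries

Let $\mathcal B=\{0,1\}$. Logarithms are to base 2. We write $K$ for prefix complexity with respect to a fixed reference machine $U$ that has no oracle. For a machine $M$, $K(M)$ is the complexity of its code.

We use the following standard facts (Li and Vitányi, 2008). First, $\sum_x2^{-K(x)}\le1$. Second, $K(y)\le|y|+K(|y|)+O(1)$ for strings $y$. Third, by Levin's coding theorem, every nonnegative lower semicomputable function $u$ with finite sum satisfies $u(x)=O(2^{-K(x)})$. In particular,

$$K(k)\le g(k)+O(1)\quad\text{for computable $g$ with }\sum_k2^{-g(k)}<\infty. \tag{1}$$

Actions and percepts are single bits, so a history $a_1e_1a_2e_2\ldots$ is a binary string.

**Definition 2.1 (Universe).** In this paper a *universe* is a probability measure $\lambda$ on $\mathcal B^\infty$ with $\lambda(h)>0$ for every $h\in\mathcal B^*$. Its *profile* is the point $x_\lambda$ of $X:=[0,1]^{\mathcal B^*}$ given by $x_\lambda(h)=\lambda(1\mid h)$. Its *policy* $\pi$ and *environment* $\nu$ are the restrictions of the profile to strings of even and of odd length.

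Every $x\in X$ defines a measure $\mu[x]$ by the chain rule. We fix a computable enumeration $h_1,h_2,\ldots$ of $\mathcal B^*$ and metrize the compact convex set $X$ by

$$\|x-y\|=\sum_{i\ge1}2^{-i}|x(h_i)-y(h_i)|\le 1 .$$

We write $D_T$ for the total variation distance on the first $T$ bits, and $D_\infty=\sup_TD_T$. All our counterexamples have the following simple form.

**Definition 2.2 (Twin universe).** Given $p_1,p_2,\ldots\in(0,1)$, the *twin universe* with these parameters makes all bits independent, with $\Pr[a_t=1]=\Pr[e_t=1]=p_t$.

One may think of an agent that observes the actions of a co-player running the same policy.

### 2.2 Probabilistic and reflective oracles

A *probabilistic oracle* is a function $\tau:\mathcal B^*\to[0,1]$. Each call with query $y$ independently returns 1 with probability $\tau(y)$. The oracle is *deterministic* if it takes values in $\{0,1\}$. Computation without an oracle is the case $\tau\equiv0$.

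A *machine* is a probabilistic Turing machine that can call the oracle. We write $\lambda^\tau_M(b\mid h)$ for the probability that the first output bit of $M$ on input $h$ is $b$. These two probabilities may sum to less than one.

**Definition 2.3 (Reflective oracle; Fallenstein et al., 2015a,b).** The oracle $\tau$ is *reflective* if for every machine $M$ and string $h$ there is a number $q(M,h)$ such that:

- **(R1)** $\lambda_M^\tau(1\mid h)\le q(M,h)\le1-\lambda_M^\tau(0\mid h)$.
- **(R2)** For rational $p\in[0,1]$, the value $\tau(\langle M,p,h\rangle)$ is 1 if $p<q(M,h)$ and 0 if $p>q(M,h)$.

We call $q$ the *completion* of $\tau$, the point $q_M:=q(M,\cdot)\in X$ the *row* of $M$, and $\bar\lambda_M^\tau:=\mu[q_M]$ the *completed measure* of $M$.

### 2.3 Prior weight and complexity

**Definition 2.4.** A machine $M$ is a *program* for the universe $\lambda$, relative to $\tau$, if $\lambda^\tau_M(b\mid h)=\lambda(b\mid h)$ for all $b$ and $h$. The *weight* and the *complexity* of $\lambda$ are

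$$w_\tau(\lambda)=\sum_{M\text{ a program for }\lambda}2^{-K(M)},\qquad K_\tau(\lambda)=\min_{M\text{ a program for }\lambda}K(M).$$

These are the quantities of Meulemans et al. (2025, Section 5.4). That paper also uses two other notions of implementation. They give the same quantities up to constants.

**Lemma 2.5.** *The weight changes by at most a constant factor, and the complexity by at most an additive constant, if "program for $\lambda$" is replaced by either of the following:*

1. *a machine without input whose output sequence has distribution $\lambda$;*
2. *for reflective $\tau$, a machine $M$ with $\bar\lambda^\tau_M=\lambda$.*

*In case 2 there is a computable injection $M\mapsto\mathrm{Samp}(M)$ such that $\mathrm{Samp}(M)$ is a program for $\lambda$ whenever $q_M=x_\lambda$.*

*Proof.* See Appendix C.1. ∎

We always have $-\log w_\tau(\lambda)\le K_\tau(\lambda)$. The question concerns the reverse inequality.

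**Definition 2.6 (Overhead).** The oracle $\tau$ *obeys the coding theorem with overhead* $g:\mathbb N\to\mathbb N$ if there is a constant $c$ such that, for all $k$ and all universes $\lambda$,

$$w_\tau(\lambda)\ge2^{-k}\quad\Longrightarrow\quad K_\tau(\lambda)\le k+g(k)+c .$$

**Problem 2.7 (The coding problem for universes).** Which overheads do probabilistic oracles obey? Which do reflective oracles obey?

The question left open by Meulemans et al. is the case $g=0$.

## 3 A logarithmic overhead is unavoidable

We begin with a lower bound that holds for all oracles. We then show that it is sharp for deterministic oracles, however powerful they are. This provides the baseline for Section 4.

### 3.1 A lower bound for every oracle

Consider machines that hold a string $r$ and reveal one more bit of it whenever they discover that there are enough short programs to name all the prefixes of the current length. Short programs are scarce, so this process stops. At that point the machines have pooled their weight on more universes than short programs can name. The counting is of the kind used by Gács (1983); see also Andreev (2016).

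**Theorem 3.1.** *Let $g:\mathbb N\to\mathbb N$ be computable and nondecreasing, with $\sum_k2^{-g(k)}=\infty$. For every probabilistic oracle $\tau$ and every $c$, there are a number $k$ and a twin universe $\lambda$ such that*

$$w_\tau(\lambda)\ge2^{-k}\qquad\text{and}\qquad K_\tau(\lambda)>k+g(k)+c .$$

*Proof.* See Appendix C.2. ∎

Thus no oracle obeys overhead $0$, or even overhead $\lfloor\log(k+1)\rfloor$. This includes $\tau\equiv0$, so the coding theorem for strings does not transfer to universes even in the classical setting.

### 3.2 Deterministic oracles

With a deterministic oracle, a machine can list the heavy universes in the order in which it discovers them, and every run finds the same order. Our proof is a metric version of the classical argument that an enumerable tree of bounded width has only computable paths (cf. Chaitin, 1976).

**Theorem 3.2.** *Every deterministic oracle obeys the coding theorem with overhead $K(k)$.*

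*Proof.* See Appendix C.3. ∎

## 4 Reflective oracles at both extremes

Reflective oracles are not unique, because (R1) puts no constraint on the row of a machine that never produces output. This section shows that the choice among them decides Problem 2.7. We first bound how badly any oracle can behave. We then construct one reflective oracle that meets this bound and another that matches the deterministic case.

### 4.1 A ceiling for all oracles

Define

$$\mathrm{tail}(n)=\sum_{m\ge n}2^{-K(m)} .$$

**Proposition 4.1.** *There is a constant $C$ such that, for every probabilistic oracle $\tau$ and every universe $\lambda$, $K_\tau(\lambda)\ge n$ implies $w_\tau(\lambda)\le C\cdot\mathrm{tail}(n)$.*

*Proof.* Let $u(m)$ be $2^{-m}$ times the number of halting programs of $U$ of length $m$. This function is lower semicomputable and sums to at most 1, so $u(m)\le C2^{-K(m)}$. The machines with $K(M)=m$ have total weight at most $u(m)$. Sum over $m\ge n$. ∎

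This bound says only that a universe without short programs weighs no more than all long programs together.

### 4.2 A reflective oracle that meets the ceiling

Our main result is that Proposition 4.1 cannot be improved, even for reflective oracles.

**Theorem 4.2.**

*(a) There are a reflective oracle $\tau$ and a constant $c>0$ such that for every $n\ge1$ some twin universe $\lambda$ satisfies*

$$K_\tau(\lambda)\ge n\qquad\text{and}\qquad w_\tau(\lambda)\ge c\cdot\mathrm{tail}(n).$$

*(b) There is a limit computable reflective oracle $\tau$ such that for every $n\ge1$ some twin universe $\lambda$ has $K_\tau(\lambda)\ge n$ and has at least $2^{n-1}$ programs of complexity at most $n+K(n)+O(1)$. In particular, $w_\tau(\lambda)=\Omega(2^{-K(n)})$.*

*In both parts, $\lambda$ can be chosen so that $D_\infty(\bar\lambda^\tau_M,\lambda)\ge1/3$ for every machine $M$ with $K(M)<n$.*

*Proof.* See Appendix C.5. ∎

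The last sentence shows that short programs cannot even approximate $\lambda$.

Here is the idea. Let $d=2^n$. We assign a universe $\lambda_\theta$ to each point $\theta$ of the sphere $S^d$, so that $\lambda_\theta$ and $\lambda_{-\theta}$ are far apart. We arrange the rows of $2d$ machines along a path between these two universes, with at least half of them at the endpoints. The arrangement is continuous in $\theta$ and is the same for $\theta$ as for $-\theta$.

For each of the fewer than $d$ short programs, consider how much closer it is to $\lambda_\theta$ than to $\lambda_{-\theta}$. This quantity is odd in $\theta$, so the Borsuk–Ulam theorem suggests a point where all short programs are equally far from both endpoints. One endpoint still carries a quarter of the $2d$ machines. The proof solves these equations for all $n$ at once, together with the equations that make the oracle reflective.

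**Corollary 4.3.** *Neither oracle of Theorem 4.2 obeys the coding theorem with any computable overhead. For the oracle of part (b) and every $\alpha\ge2$, the ratio*

$$\alpha^{K_\tau(\lambda)}\sum_{M\text{ a program for }\lambda}\alpha^{-K(M)}$$

*is unbounded as $\lambda$ ranges over universes that have a program.*

*Proof.* Let $g$ be computable, and apply the theorem with $n=2k+g(k)$. Then $K(n)\le 2\log k+O(1)$. Since $\mathrm{tail}(n)\ge2^{-K(n)}$, in both parts we get $w_\tau(\lambda)\ge2^{-k}$ for large $k$, while $K_\tau(\lambda)\ge2k+g(k)$.

For the universes of part (b), the ratio is at least $2^{n-1}\alpha^{-K(n)-O(1)}$. This tends to infinity because $K(n)=O(\log n)$. ∎

The second claim rules out the change of base proposed by Meulemans et al. For the oracle of part (a), we can also name the exact growth rate. Let $BP'(k)$ be the largest $n$ with $\mathrm{tail}(n)\ge2^{-k}$, the busy-beaver function studied by Andreev (2016). By Proposition 4.1 and Theorem 4.2(a), for large $k$ the greatest complexity of a universe of weight at least $2^{-k}$ lies between $BP'(k-O(1))$ and $BP'(k+O(1))$.

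### 4.3 A reflective oracle with logarithmic overhead

One might suspect that self-reference makes the behavior in Theorem 4.2 inevitable. The next theorem shows that it does not.

**Theorem 4.4.** *There is a reflective oracle that obeys the coding theorem with overhead $K(k)$.*

*Proof.* See Appendix C.6. ∎

For each $k$ we reserve at most $2^{k+1}$ machines that never produce output, and we ask the oracle to fill their rows with the universes of weight at least $2^{-k}$. This request is circular. Other machines can read the reserved rows, including their order, and so change which universes are heavy.

We first construct an unordered list that contains all heavy universes and varies continuously with the rows. Taking all orderings of the list gives a continuous map whose values are finite multisets. Its values are not convex, so Kakutani's theorem does not apply. A theorem of Maxwell (1957) does apply, and supplies an ordering that reproduces itself.

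**Corollary 4.5.** *Let $\tau$ be deterministic or the oracle of Theorem 4.4, and let $g$ be computable and nondecreasing. Then $\tau$ obeys the coding theorem with overhead $g$ if and only if $\sum_k2^{-g(k)}<\infty$.*

*Proof.* Combine Theorems 3.1, 3.2 and 4.4 with (1). ∎

## 5 Functional similarity and joint compressibility

We now return to the question that motivated Problem 2.7. Following Meulemans et al. (2025, Section 5.4), let $w_\tau(\pi)$ be the total weight, and $K_\tau(\pi)$ the least complexity, of the universes with policy $\pi$. Define $w_\tau(\nu)$ and $K_\tau(\nu)$ in the same way. Let $C_\tau$ be the total weight of all universes.

For a universe $\lambda$ of positive weight, with policy $\pi$ and environment $\nu$, put

$$S_\tau(\lambda)=\log\frac{C_\tau\,w_\tau(\lambda)}{w_\tau(\pi)\,w_\tau(\nu)},\qquad I_\tau(\lambda)=K_\tau(\pi)+K_\tau(\nu)-K_\tau(\lambda).$$

The first is the degree of functional similarity under the normalized Solomonoff prior. The second is the number of bits saved by joint compression. Meulemans et al. suggest that the two agree approximately.

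**Theorem 5.1.**

*(a) For every probabilistic oracle $\tau$, the difference $I_\tau-S_\tau$ is unbounded above.*

*(b) If $\tau$ is deterministic or the oracle of Theorem 4.4, then $|I_\tau(\lambda)-S_\tau(\lambda)|\le3\log k+O(1)$ whenever $k\ge1$ and $w_\tau(\lambda)\ge2^{-k}$.*

*(c) If $\tau$ is either oracle of Theorem 4.2, then for every $n\ge1$ some twin universe satisfies*

$$I_\tau(\lambda)\ge n-O(1)\qquad\text{and}\qquad S_\tau(\lambda)\le K(n)+O(1).$$

*Proof.* See Appendix C.7. ∎

**Remark 5.2 (Complex twins need not be a coincidence).** In part (c), two players run the same policy, and that policy needs about $n$ bits or more to describe. Judged by shortest programs, it would be extremely unlikely for them to arrive at it independently. Under the summed prior it is far less surprising, because many long programs implement the policy.

## 6 Discussion

### 6.1 The choice of reflective oracle

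Results about reflective agents are usually stated for an arbitrary reflective oracle. The link between prior weight and description length cannot be stated in this way. Across reflective oracles it ranges from the best behavior that any oracle permits to the worst, and limit computability does not exclude a noncomputable overhead.

The convergence and coupledness theorems of Meulemans et al. do not use a coding theorem, and our results leave them intact. What changes is the interpretation of functional similarity. By Theorem 5.1, its reading as joint compressibility can be secured to logarithmic precision by choosing the oracle appropriately. It does not follow from reflectivity alone.

### 6.2 Limitations and future work

First, our upper bounds on overhead concern fully supported measures. They do not cover arbitrary semimeasures, where the problem is closer to that of Solovay (1977).

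Second, Theorem 3.1 and Proposition 4.1 apply to the reflective universal inductor oracles of Meulemans et al., but we do not know where those oracles lie between the two bounds. Both of our constructions use the freedom to complete machines that produce no output, and those oracles lack this freedom.

Third, we do not know whether the oracle of Theorem 4.4 can be limit computable.

Finally, our results concern the weights of individual hypotheses. They do not show that agents using the two priors predict or act differently. This is a natural question for methods that sample individual hypotheses, such as Thompson sampling.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $X$, $x_\lambda$, $\mu[x]$ | Space of profiles, profile of $\lambda$, measure with profile $x$ |
| $w_\tau$, $K_\tau$ | Weight and complexity relative to the oracle $\tau$ |
| $q$, $q_M$, $\bar\lambda_M^\tau$ | Completion, row of $M$, completed measure of $M$ |
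| $\mathrm{tail}(n)$ | $\sum_{m\ge n}2^{-K(m)}$ |
| $Z_y$ | Silent machine with label $y$ (Appendix C.4) |
| $Q$, $Q_s$, $\Phi_s$ | Tables, truncated tables, response map (Appendix C.4) |
| $\mathrm{Sym}^n(Y)$ | Multisets of $n$ points of $Y$ |

## B Topological preliminaries

We use two published results. A map on a product of spheres has *parity $j$* if it is odd in its $j$-th argument and even in each of the others.

**Theorem B.1 (Borsuk–Ulam for products; see Fadell and Husseini, 1988).** *Let $\Theta=\prod_jS^{d_j}$ be a finite product of spheres. For each $j$, let $f_j:\Theta\to\mathbb R^{d_j}$ be continuous and of parity $j$. Then the $f_j$ have a common zero.*

Indeed, the $f_j$ form a section of the bundle $\bigoplus_j L_j^{\oplus d_j}$ over $\prod_j\mathbb{RP}^{d_j}$, where $L_j$ is the tautological line bundle of the $j$-th factor. The top Stiefel–Whitney class of this bundle is $\prod_jw_1(L_j)^{d_j}\neq0$.

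For a compact metric space $Y$, let $\mathrm{Sym}^n(Y)$ be the quotient of $Y^n$ by permutations of the entries. A sequence of multisets converges if and only if its terms can be ordered so that they converge entry by entry.

**Theorem B.2 (Maxwell, 1957).** *For every continuous map $F:[0,1]^s\to\mathrm{Sym}^n([0,1]^s)$ with $n\ge1$, there is a point $x$ with $x\in F(x)$.*

This is Maxwell's Lefschetz theorem for symmetric product mappings of a finite polyhedron, applied to a cube. The Lefschetz number is nonzero because the cube is contractible.

## C Proofs

We repeatedly use the following *translation principle*. If $M\mapsto M'$ is a computable injection on machines, then $K(M')\le K(M)+O(1)$. Suppose it maps a set $P$ of machines into a set $P'$. Then the least complexity in $P'$ exceeds that in $P$ by at most a constant, and the total weight of $P'$ is at least a constant times that of $P$. The constants depend only on the injection.

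### C.1 Proof of Lemma 2.5

*Case 1.* A program for $\lambda$ generates a sequence with distribution $\lambda$ if we feed it its own past outputs.

Conversely, suppose the output sequence of $M$ has distribution $\lambda$. On input $h$, run $M$ until it has produced $|h|+1$ bits. If the first $|h|$ bits equal $h$, output the last bit, and otherwise restart. Each run ends almost surely because $\lambda$ is a measure. Some run succeeds almost surely because $\lambda(h)>0$. The result is a program for $\lambda$, and the translation principle applies in both directions.

*Case 2.* By (R1), every program for $\lambda$ has row $x_\lambda$. Since $\lambda$ is fully supported, $\bar\lambda_M^\tau=\lambda$ is equivalent to $q_M=x_\lambda$.

For the converse direction we use the sampler of Wyeth et al. (2025, Theorem 9). By (R2), an answer 1 to $\langle M,p,h\rangle$ implies $q(M,h)\ge p$, and an answer 0 implies $q(M,h)\le p$. Bisection therefore gives shrinking intervals that contain $q(M,h)$. The machine $\mathrm{Samp}(M)$ runs this bisection while drawing the digits of a uniform number $u\in[0,1]$. It outputs 1 once it has verified $u<q(M,h)$, and 0 once it has verified $u>q(M,h)$. It halts almost surely and outputs 1 with probability $q(M,h)$. Apply the translation principle. ∎

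### C.2 Proof of Theorem 3.1

Let $N(\ell)$ be the number of machines with $K(M)\le\ell$. Then

$$\sum_{\ell\ge0}N(\ell)2^{-\ell}=2\sum_M2^{-K(M)}\le2. \tag{2}$$

Fix $m$ and put $\ell_j=j+2m+g(j+m)$ for $j\ge0$. These numbers are strictly increasing. Let $b$ be the least number with

$$\sum_{j=0}^b2^{-g(j+m)}>2^{2m+1}.$$

It exists by divergence and is computable from $m$. If $N(\ell_j)\ge2^j$ held for all $j\le b$, the terms with $\ell=\ell_j$ would contribute more than 2 to (2). So there is a least $J\le b$ with $N(\ell_J)<2^J$.

We approximate $J$ by a counter. Put $J_0=0$. For $t\ge1$, write $j=J_{t-1}$. Put $J_t=j+1$ if the first $t$ steps of a fixed enumeration of the halting programs of $U$ show that $N(\ell_j)\ge2^j$, and put $J_t=j$ otherwise. The counter is computable from $m$ and $t$. It rises to $J$ and stays there.

For $r\in\mathcal B^b$, let $M_{m,r}$ be a machine that contains $r$ in its code, makes no oracle calls, and implements the twin universe with

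$$p_t=\begin{cases}(1+2r_{J_t})/4&\text{if }J_t>J_{t-1},\\ 1/2&\text{otherwise.}\end{cases}$$

We have $K(M_{m,r})\le b+K(m)+O(1)$, where the constant depends on $g$ but not on $m$ or $r$.

Two of these machines implement the same universe exactly when their strings agree in the first $J$ bits. We thus obtain $2^J$ universes, each with $2^{b-J}$ of these programs. Put $k=J+m$. For large $m$, each of the universes has weight at least

$$2^{-J-K(m)-O(1)}\ge2^{-k}.$$

A machine is a program for at most one universe, and $N(\ell_J)<2^J$. So one of the universes has complexity greater than $\ell_J=k+g(k)+m$. Taking $m\ge c$ large enough completes the proof. ∎

### C.3 Proof of Theorem 3.2

Fix a deterministic oracle $\tau$ and a number $k$. A *ball* is a pair $(z,r)$, where $z\in X$ has rational entries and finite support and $r>0$ is rational. Two balls $(z,r)$ and $(z',r')$ are *separated* if $\|z-z'\|>r+r'$. This is decidable.

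**Heavy balls.** Let $P_t^b(M,h)$ be the probability that $M$ outputs $b$ on input $h$ within $t$ steps. It is a rational number computable from $\tau$. We say that $M$ *lies in* $(z,r)$ if, for some $t$, we have $\|x-z\|<r$ for every $x\in X$ that satisfies

$$P_t^1(M,h_i)\le x(h_i)\le1-P^0_t(M,h_i)\qquad(i\le t).$$

This relation is enumerable in $\tau$. The point $x=\lambda_M^\tau(1\mid\cdot)$ satisfies these constraints for all $t$, so no machine lies in two separated balls. A program for $\lambda$ lies in every ball $(z,r)$ with $\|x_\lambda-z\|<r$.

Call a ball *heavy* if the machines lying in it have total weight greater than $2^{-k-1}$. The heavy balls are enumerable in $\tau$, uniformly in $k$. Any family of pairwise separated heavy balls has fewer than $2^{k+1}$ members.

**The list.** Enumerate the heavy balls, each infinitely often, and maintain a list of pairwise separated balls. When a ball $B$ appears:

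- If $B$ is separated from all entries, append it.
- If $B$ is separated from all entries but one, and its radius is at most half the radius of that entry, replace that entry by $B$.
- Otherwise do nothing.

The list has fewer than $2^{k+1}$ positions. When a ball of radius $r$ is replaced, its center moves by at most $3r/2$. So if a position is replaced infinitely often, its centers converge, and the limit is always within three times the current radius of the current center.

**Every heavy universe is a limit.** Let $w_\tau(\lambda)\ge2^{-k}$, and suppose that $x_\lambda$ is not the limit of any position that is replaced infinitely often. From some stage on, the length of the list is constant and every other position holds its final ball.

Take a ball $B=(z,r)$ with $\|x_\lambda-z\|<r$. It is heavy. If $r$ is small enough, three things hold. First, $B$ is eventually separated from the entries that are replaced infinitely often, since these shrink to points other than $x_\lambda$. Second, $B$ is separated from all but at most one of the final balls, since these are pairwise separated by positive margins. Third, $r$ is at most half the radius of every final ball. A sufficiently late appearance of $B$ then either lengthens the list or replaces a final ball, which is a contradiction.

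Hence $x_\lambda$ is the limit of some position. Given $k$ and this position, a machine can compute $x_\lambda(h)$ to any precision and sample from it as in Appendix C.1. The position can be written with $k+1$ bits, so $K_\tau(\lambda)\le k+K(k)+O(1)$. ∎

### C.4 Reflective oracles with prescribed rows

Both remaining constructions obtain a reflective oracle as a limit of finite approximations, in the spirit of Leike et al. (2016).

Fix a computable family of distinct *silent machines* $Z_y$, $y\in\mathcal B^*$, that loop forever without output. They satisfy

$$K(Z_y)\le|y|+K(|y|)+O(1). \tag{3}$$

A *table* is a function from pairs $(M,h)$ to $[0,1]$. Let $Q$ be the compact space of tables with the product topology. Enumerate the pairs, and let $Q_s\cong[0,1]^s$ be the set of tables that vanish outside the first $s$ pairs.

For $q\in Q$, define an oracle by

$$\tau_{s,q}(\langle M,p,h\rangle)=\max\{0,\min\{1,\tfrac12+s\,(q(M,h)-p)\}\},$$

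with value 0 on strings that encode no query. Let $P_t^b(M,h;\tau)$ be the probability that $M$, with oracle $\tau$ and input $h$, outputs $b$ within $t$ steps. It is a polynomial in finitely many values of $\tau$. Hence the map $\Phi_s:Q\to Q$ given by

$$\Phi_s(q)(M,h)=P_s^1(M,h;\tau_{s,q})$$

is continuous.

**Lemma C.1.** *For each $s\ge1$, let $q^{(s)}$ be a table that agrees with $\Phi_s(q^{(s)})$ on each of the first $s$ pairs whose machine is not silent. Then every limit point of the sequence $(q^{(s)})$ is the completion of a reflective oracle.*

*Proof.* Let $q$ be a limit point and write $\tau_s=\tau_{s,q^{(s)}}$. Pass to a subsequence along which $q^{(s)}\to q$ and $\tau_s$ converges pointwise to some $\tau$.

If $p<q(M,h)$, then $\tau_s(\langle M,p,h\rangle)=1$ for large $s$. If $p>q(M,h)$, this value is 0 for large $s$. This gives (R2).

Condition (R1) is trivial for silent machines. For any other machine, fix $h$ and $t$. For large $s$,

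$$P_t^1(M,h;\tau_s)\le P_s^1(M,h;\tau_s)=q^{(s)}(M,h)\le1-P_t^0(M,h;\tau_s).$$

Letting $s\to\infty$ and then $t\to\infty$ gives (R1). ∎

### C.5 Proof of Theorem 4.2

We first combine Theorem B.1 with a fixed point condition. The device is the classical one for deriving Brouwer's theorem from the Borsuk–Ulam theorem.

**Lemma C.2.** *Let $\Theta=\prod_{j=1}^sS^{d_j}$. Let $G:[0,1]^s\times\Theta\to[0,1]^s$ be continuous and even in every $\theta_j$. For each $j$, let $f_j:[0,1]^s\times\Theta\to\mathbb R^{d_j}$ be continuous, with $f_j(q,\cdot)$ of parity $j$ for every $q$. Then there is a pair $(q,\theta)$ with $G(q,\theta)=q$ and $f_j(q,\theta)=0$ for all $j$.*

*Proof.* Add a sphere $S^s$ with points $(u,v)\in\mathbb R^s\times\mathbb R$. For $v\ne0$, let $q$ be the point $u/v$ with each coordinate clipped to $[0,1]$, and put

$$F_0=u-v\,G(q,\theta),\qquad F_j=|v|\,f_j(q,\theta).$$

For $v=0$, put $F_0=u$ and $F_j=0$. These maps are continuous because $G$ and the $f_j$ are bounded.

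The point $q$ is unchanged when $(u,v)$ is negated. So $F_0$ is odd in $(u,v)$ and even in every $\theta_j$, while $F_j$ is odd in $\theta_j$ and even in all other arguments. Theorem B.1 gives a common zero.

At this zero $v\neq0$, since otherwise $u=0$ as well. Hence $u/v=G(q,\theta)$ lies in the cube, so $q=u/v=G(q,\theta)$. Also $f_j(q,\theta)=0$ for all $j$. ∎

**Step 1: A sphere of universes.** Fix $d\ge1$. For $v=(v_0,\ldots,v_d)\in[-1,1]^{d+1}$, let $\lambda_v$ be the twin universe with

$$p_t=\tfrac12+\tfrac14\,v_{t\bmod(d+1)}.$$

Put $T=48(d+1)$. We claim that

$$D_T(\lambda_\theta,\lambda_{-\theta})\ge\tfrac23\qquad\text{for all }\theta\in S^d. \tag{4}$$

The statistic $Y=\sum_{t=1}^{24(d+1)}\theta_{t\bmod(d+1)}(a_t-\frac12)$ depends only on the first $T$ bits. Under $\lambda_{\pm\theta}$ it has mean $\pm6$ and variance at most 6. By Chebyshev's inequality, the event $Y>0$ has probability at least $5/6$ under $\lambda_\theta$ and at most $1/6$ under $\lambda_{-\theta}$. This proves (4).

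**Step 2: An even arrangement.** For $\theta\in S^d$, the polynomial $R_\theta(z)=\sum_{i=0}^d\theta_iz^i$ is nonzero. It therefore vanishes at no more than $d$ of the points $1,\ldots,2d$.

Let $\beta(\theta)$ be the $d$-th largest of the numbers $|R_\theta(1)|,\ldots,|R_\theta(2d)|$. The function $\beta$ is positive, continuous and even. Put

$$\sigma_i(\theta)=\max\{-1,\min\{1,R_\theta(i)/\beta(\theta)\}\}\qquad(1\le i\le2d).$$

Each $\sigma_i$ is continuous and odd, so $\theta\mapsto\sigma_i(\theta)\,\theta$ is continuous and even. At least $d$ of the values $\sigma_i(\theta)$ equal $\pm1$. Hence

$$\text{for some }\epsilon\in\{-1,1\},\text{ at least a quarter of the indices $i$ have }\sigma_i(\theta)=\epsilon. \tag{5}$$

**Step 3: The equations.** Fix any sequence $1=n_1<n_2<\cdots$ of integers. For each $j$, use Steps 1 and 2 with $d=d_j:=2^{n_j}$, and write $T_j$ for the corresponding $T$.

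*Block $j$* consists of the strings $y$ of length $n+1$ with $n_j\le n<n_{j+1}$. The first $n_j+1$ bits of such a string encode an index $i(y)\in\{1,\ldots,2d_j\}$.

We look for a reflective oracle with completion $q$, and for points $\theta_j\in S^{d_j}$, such that for all $j$:

$$q_{Z_y}\text{ is the profile of }\lambda_{\sigma_{i(y)}(\theta_j)\,\theta_j}\qquad\text{for all $y$ in block }j, \tag{6}$$

$$D_{T_j}(\mu[q_M],\lambda_{\theta_j})-D_{T_j}(\mu[q_M],\lambda_{-\theta_j})=0\qquad\text{for all $M$ with }K(M)<n_j. \tag{7}$$

Fix $s$. For $q\in Q_s$ and $\theta=(\theta_1,\ldots,\theta_s)$, define $G(q,\theta)\in Q_s$ on each of the first $s$ pairs $(M,h)$ as follows. If $M=Z_y$ with $y$ in a block $j\le s$, use the value prescribed by (6). Otherwise use $\Phi_s(q)(M,h)$. By Step 2, $G$ is continuous and even in every $\theta_j$.

For $j\le s$, let $f_j(q,\theta)$ list the left sides of (7). There are fewer than $2^{n_j}=d_j$ of them, and we pad the list with zeros to length $d_j$. The map $f_j$ is continuous, is odd in $\theta_j$, and does not depend on the other spheres.

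Lemma C.2 gives a solution $(q^{(s)},\theta^{(s)})$. Pass to a subsequence along which $q^{(s)}\to q$ and $\theta_j^{(s)}\to\theta_j$ for every $j$. By Lemma C.1, $q$ is the completion of a reflective oracle $\tau$. Each scalar equation in (6) and (7) is continuous and holds for all large $s$, so it holds in the limit.

**Step 4: Weight and complexity.** Choose $\epsilon_j$ for $\theta_j$ by (5), and put $\lambda^{(j)}=\lambda_{\epsilon_j\theta_j}$.

Let $K(M)<n_j$. The two distances in (7) are equal. By (4) and the triangle inequality, their sum is at least $2/3$. So

$$D_\infty(\bar\lambda_M^\tau,\lambda^{(j)})\ge\tfrac13 .$$

In particular $M$ is not a program for $\lambda^{(j)}$. Hence $K_\tau(\lambda^{(j)})\ge n_j$.

Now let $n_j\le n<n_{j+1}$. By (5) and (6), at least $2^{n-1}$ of the $2^{n+1}$ strings $y$ of length $n+1$ satisfy $q_{Z_y}=x_{\lambda^{(j)}}$. For each of them, $\mathrm{Samp}(Z_y)$ is a program for $\lambda^{(j)}$. By (3), its complexity is at most $n+K(n)+O(1)$. Summing over $n$ gives a constant $c_0>0$ with

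$$w_\tau(\lambda^{(j)})\ge c_0\big(\mathrm{tail}(n_j)-\mathrm{tail}(n_{j+1})\big). \tag{8}$$

**Step 5: Part (a).** Let $n_{j+1}$ be the least $n$ with $\mathrm{tail}(n)\le\frac12\mathrm{tail}(n_j)$. Since $K(m+1)\le K(m)+O(1)$, there is $c_1>0$ with $\mathrm{tail}(m+1)\ge c_1\mathrm{tail}(m)$ for all $m$. By minimality,

$$\mathrm{tail}(n_{j+1})\ge c_1\mathrm{tail}(n_{j+1}-1)\ge\tfrac{c_1}2\,\mathrm{tail}(n_j).$$

Given $n\ge1$, choose $j$ with $n_j\le n<n_{j+1}$ and take $\lambda=\lambda^{(j+1)}$. The claims about complexity and distance follow from Step 4. By (8),

$$w_\tau(\lambda)\ge\tfrac{c_0}2\,\mathrm{tail}(n_{j+1})\ge\tfrac{c_0c_1}4\,\mathrm{tail}(n).$$

**Step 6: Part (b).** Take $n_j=j$. Step 4 gives all the claims for any solution of Step 3. It remains to find a solution with $\tau$ limit computable.

Regard $(\tau,q,(\theta_j)_j)$ as a point of a countable product of compact intervals. The solutions are the points that satisfy the following conditions:

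- $P_t^1(M,h;\tau)\le q(M,h)\le1-P_t^0(M,h;\tau)$ for all $M,h,t$.
- $(q(M,h)-p)\,(1-\tau(\langle M,p,h\rangle))\le0$ and $(p-q(M,h))\,\tau(\langle M,p,h\rangle)\le0$ for all $M,p,h$.
- Each $\theta_j$ has Euclidean norm 1, and (6) and (7) hold.

Any violation can be detected from finitely many digits of finitely many coordinates. For (6), this is because the $\sigma_i$ are computable at every nonzero vector. For (7), it is because the condition $K(M)<j$ is enumerable.

Encode points of the product by interleaving the binary expansions of their rescaled coordinates. The codes of solutions form a nonempty $\Pi^0_1$ subset of $\mathcal B^\infty$. Its leftmost element is computable from the halting problem. The corresponding oracle $\tau$ is therefore limit computable. ∎

### C.6 Proof of Theorem 4.4

The main ingredient is a continuous unordered list of heavy points. Its construction uses single-linkage clustering, whose stability is well known (Carlsson and Mémoli, 2010).

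**Lemma C.3.** *Let $u_1,\ldots,u_N\ge0$ and $L=\lfloor\sum_iu_i\rfloor\ge1$. There is a continuous map $H:X^N\to\mathrm{Sym}^L(X)$ such that*

$$\sum_{i:\,x_i=x}u_i\ge1\quad\Longrightarrow\quad x\in H(x_1,\ldots,x_N).$$

*Proof.* For $A\subseteq\{1,\ldots,N\}$, put $\kappa(A)=\lfloor\sum_{i\in A}u_i\rfloor$. This function is superadditive on disjoint sets.

Fix a configuration $\xi=(x_1,\ldots,x_N)$. For $r\ge0$, its *$r$-clusters* are the connected components of the graph that joins $i$ and $j$ when $\|x_i-x_j\|\le r$. Clusters merge as $r$ grows, and there is only one cluster at $r=1$. Let $m_\xi(i,r)\in X$ be the average of the points whose indices are in the $r$-cluster of $i$.

*Markings.* A *marking* of $\xi$ is a list of $L$ pairs $(i_\ell,r_\ell)\in\{1,\ldots,N\}\times[0,1]$ such that

$$\#\{\ell:i_\ell\in A,\ r_\ell\le r\}=\kappa(A)\qquad\text{for every $r\ge0$ and every $r$-cluster }A. \tag{9}$$

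We call $r_\ell$ the *scale* of the mark. Markings exist. Place $\kappa(A)$ marks of scale 0 in each 0-cluster $A$. Whenever clusters $A_1,\ldots,A_p$ merge into $A$ at scale $r$, add $\kappa(A)-\sum_j\kappa(A_j)\ge0$ marks of scale $r$, with arbitrary indices in $A$.

*The map.* Given a marking, put

$$y_\ell=\int_1^2m_\xi(i_\ell,v\,r_\ell)\,dv,\qquad H(\xi)=\{y_1,\ldots,y_L\}.$$

The point $y_\ell$ depends only on $r_\ell$ and on the $r_\ell$-cluster of $i_\ell$. The number of marks of scale exactly $r$ in a given $r$-cluster is determined by (9), applied at $r$ and, if $r>0$, just below $r$. So the multiset $H(\xi)$ does not depend on the marking.

If $A=\{i:x_i=x\}$ has weight at least 1, then $A$ is a 0-cluster with $\kappa(A)\ge1$. It contains a mark of scale 0, and that mark gives $y_\ell=x$.

*Continuity.* Let $\xi^n\to\xi$. It suffices to show that every subsequence has a further subsequence along which $H(\xi^n)\to H(\xi)$. Choose a marking of each $\xi^n$, and pass to a subsequence along which the indices $i_\ell$ are constant and the scales $r_\ell^n$ converge to limits $r_\ell$.

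Let $r>0$ differ from all the $r_\ell$ and from all the distances $\|x_i-x_j\|$. For large $n$, the configurations $\xi^n$ and $\xi$ have the same $r$-clusters, and $r_\ell^n\le r$ holds exactly when $r_\ell\le r$. So the pairs $(i_\ell,r_\ell)$ satisfy (9) for $\xi$ at all but finitely many $r$. For every $r\ge0$, the clusters and the counts in (9) are constant on some interval $[r,r+\delta)$. Hence (9) holds at every $r$, and these pairs form a marking of $\xi$.

Let $y_\ell^n$ and $y_\ell$ be the points defined by the markings of $\xi^n$ and $\xi$. There are two cases.

- If $r_\ell>0$, then $m_{\xi^n}(i_\ell,vr_\ell^n)\to m_\xi(i_\ell,vr_\ell)$ whenever $vr_\ell$ is not one of the distances $\|x_i-x_j\|$. This excludes only finitely many $v$, so $y^n_\ell\to y_\ell$ by bounded convergence.
- If $r_\ell=0$, then $y_\ell^n$ is an average of points within distance $2Nr_\ell^n$ of $x^n_{i_\ell}$. So $y_\ell^n\to x_{i_\ell}=y_\ell$.

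Thus $H(\xi^n)\to H(\xi)$. ∎

**The lists.** For each $k\ge0$, choose a finite set $\mathcal M_k$ of machines with

$$\sum_{M\notin\mathcal M_k}2^{-K(M)}\le2^{-k-1}.$$

For $M\in\mathcal M_k$ put $u_M=2^{k+1-K(M)}$, and let $L_k=\lfloor\sum_{M\in\mathcal M_k}u_M\rfloor\le2^{k+1}$. For every oracle $\tau$,

$$w_\tau(\lambda)\ge2^{-k}\quad\Longrightarrow\quad\sum_{\substack{M\in\mathcal M_k\\ M\text{ a program for }\lambda}}u_M\ge1. \tag{10}$$

We may therefore ignore every $k$ with $L_k=0$. For the other $k$, Lemma C.3 applied to the rows $(q_M)_{M\in\mathcal M_k}$ gives a continuous map

$$H_k:Q\to\mathrm{Sym}^{L_k}(X).$$

Reserve $L_k$ of the silent machines $Z_y$ with $|y|=k+1$, and call them $Z_{k,1},\ldots,Z_{k,L_k}$. The sets $\mathcal M_k$ are allowed to contain reserved machines.

**The fixed point.** Fix $s$ and $q\in Q_s$. For each $k\le s$, choose one of the $L_k!$ orderings of $H_k(q)$, counted with multiplicity. Form the table whose row for $Z_{k,\ell}$ is the $\ell$-th entry of that ordering, for all $k\le s$, and whose other rows are those of $\Phi_s(q)$. Then set all entries outside the first $s$ pairs to zero.

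As the orderings vary, we obtain a multiset $F_s(q)$ of $\prod_{k\le s}L_k!$ points of $Q_s$. The map $F_s$ is continuous. Indeed, if $q^n\to q$, then each $H_k(q^n)$ can be ordered so that it converges entry by entry, and every permutation of these orderings converges too.

By Theorem B.2 there is $q^{(s)}\in F_s(q^{(s)})$. Pass to a subsequence with $q^{(s)}\to q$. By Lemma C.1, $q$ is the completion of a reflective oracle $\tau$.

Fix $k$. For each $s\ge k$, some ordering of $H_k(q^{(s)})$ agrees with the rows $q^{(s)}_{Z_{k,1}},\ldots,q^{(s)}_{Z_{k,L_k}}$ on all entries that are among the first $s$ pairs. These ordered lists therefore converge to the corresponding rows of $q$. Since $H_k$ is continuous,

$$H_k(q)=\{q_{Z_{k,1}},\ldots,q_{Z_{k,L_k}}\}. \tag{11}$$

**The bound.** Let $w_\tau(\lambda)\ge2^{-k}$. Every program for $\lambda$ has row $x_\lambda$. By (10) and Lemma C.3, $x_\lambda\in H_k(q)$. By (11), $x_\lambda=q_{Z_{k,\ell}}$ for some $\ell$. So $\mathrm{Samp}(Z_{k,\ell})$ is a program for $\lambda$, and (3) gives

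$$K_\tau(\lambda)\le k+K(k)+O(1). \qquad ∎$$

### C.7 Proof of Theorem 5.1

**Parts (a) and (c).** Let $\lambda$ be a twin universe of positive weight, with policy $\pi$ and environment $\nu$. By definition, $w_\tau(\pi)\ge w_\tau(\lambda)$ and $K_\tau(\pi)\le K_\tau(\lambda)$.

Conversely, let $M$ be a program for any universe with policy $\pi$. Let $M'$ be the machine that, on inputs of length $2t-2$ or $2t-1$, runs $M$ on $0^{2t-2}$. It outputs a bit equal to 1 with probability $p_t$, so it is a program for $\lambda$. The translation principle gives

$$\log w_\tau(\pi)=\log w_\tau(\lambda)+O(1),\qquad K_\tau(\pi)=K_\tau(\lambda)+O(1).$$

The same holds for $\nu$, using the input $0^{2t-1}$. Therefore

$$S_\tau(\lambda)=-\log w_\tau(\lambda)+O(1),\qquad I_\tau(\lambda)=K_\tau(\lambda)+O(1).$$

Part (a) now follows from Theorem 3.1 with $g=0$. Part (c) follows from Theorem 4.2, since $\mathrm{tail}(n)\ge2^{-K(n)}$.

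**Part (b).** For a universe, a policy or an environment of positive weight, write $\Delta=K_\tau+\log w_\tau\ge0$. Then

$$I_\tau(\lambda)-S_\tau(\lambda)=\Delta(\pi)+\Delta(\nu)-\Delta(\lambda)-\log C_\tau. \tag{12}$$

Let $w_\tau(\lambda)\ge2^{-k}$ with $k\ge1$. Apply the coding theorem with overhead $K$ at $k'=\lceil-\log w_\tau(\lambda)\rceil\le k$. Together with (1), it gives

$$\Delta(\lambda)\le K(k')+O(1)\le\tfrac32\log k+O(1).$$

Let $\lambda_\pi$ be the universe with policy $\pi$ whose percepts are fair coin flips. A program for any universe with policy $\pi$ becomes a program for $\lambda_\pi$ if we replace its output on inputs of odd length by a coin flip. By the translation principle, $\pi$ and $\lambda_\pi$ have the same weight up to a constant factor and the same complexity up to an additive constant.

Since $w_\tau(\pi)\ge2^{-k}$, the previous bound applied to $\lambda_\pi$ gives $\Delta(\pi)\le\frac32\log k+O(1)$. The same argument, with fair coin flips as actions, bounds $\Delta(\nu)$. Substituting into (12) completes the proof. ∎
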